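# Exact Simplicial Certificates for Copositive Tensors and Cubic Optimization Problems with Linear Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial optimization problem (POP) with linear inequality constraints can be lifted to a conic program over completely positive tensors. A standard way to obtain a linear program from the lifted model is to partition the feasible set into simplices. Such partitions are known to certify strictly copositive tensors, but the tensor that proves optimality is never strictly copositive. In this article, we prove that every copositive tensor of order three becomes entrywise nonnegative on the cells of a finite simplicial partition, and that the number of cells is bounded by a function of the dimension alone. We determine when the partition can be chosen rational. For order four and higher both assertions fail, and we characterize the tensors that admit a finite partition. Consequently, every cubic POP that is bounded below on a polyhedron has an exact simplicial linear relaxation whose size is bounded independently of the coefficients. It also satisfies an error bound with exponent $1/3$ and a Kurdyka–Łojasiewicz inequality with exponent $2/3$. Both exponents are sharp.

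## 1 Introduction

Minimizing a polynomial over a polyhedron is a basic model of nonconvex optimization. It contains quadratic programming and the detection of copositive tensors, which arises in vacuum stability and in hypergraph theory [12]. The quadratic case has a well developed structure theory, including existence of solutions and sharp error bounds [18, 19]. These properties fail in degree four. Degree three is much less understood.

The conic approach to this problem has two stages. The first stage reformulates the POP as a completely positive tensor program (CPTP). General reformulations were given by Peña *et al.* [21] and by Xia and Zuluaga [25]. Recently, Chen, Yan and Zhou [13] treated linear inequality constraints through a lifted model built from the feasible set and its recession cone. They assume that the optimal value is attained, and they identify the lack of methods for the resulting high order programs as a direction for further work.

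The second stage replaces the tensor cone by a tractable one. In 2008, Bundfuss and Dür [8] proposed to partition the standard simplex until a given matrix is entrywise nonnegative in the coordinates of every cell; see also [9]. Chen, Huang and Qi [11, 12] extended this method to tensors. In the language of polynomials it is subdivision in the Bernstein basis [16].

The termination theorems for this method require strict copositivity, and their bounds on the number of cells tend to infinity near the boundary of the copositive cone. However, the tensor that proves optimality in a POP always lies on that boundary. Moreover, Sloth [23] found a nonnegative polynomial that no subdivision certifies. It is therefore natural to ask when the method can be exact.

In this paper, we answer this question. The main results are as follows.

1. Every copositive tensor of order three and dimension $n$ is certified by a simplicial partition with at most $N(n)$ cells, where $N(n)$ does not depend on the entries (Theorem 4). We also give an explicit construction, without this bound, that produces a rational partition whenever one exists (Theorem 3).
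2. For every order, we give a necessary and sufficient condition for a certifying partition to exist (Theorem 5). From order four on, the condition can fail, and no uniform bound holds even for strictly copositive tensors of dimension three (Corollary 1).
3. Every cubic POP with linear inequality constraints and finite infimum has an exact simplicial linear relaxation of bounded size (Theorem 6). It satisfies an error bound with exponent $1/3$ and a Kurdyka–Łojasiewicz inequality with exponent $2/3$, even if the feasible set is unbounded (Theorem 7). The general estimates for polynomial systems [17] give an error bound exponent that is exponentially small in $n$.

Section 2 fixes notation and reviews earlier results. Section 3 contains the theorems on copositive tensors, and Section 4 applies them to POPs. Section 5 concludes with two open questions.

## 2 Preliminaries

In this section, we define simplicial certificates and recall what is known about them.

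### 2.1 Basic notation

Write $[n]=\{1,\dots,n\}$, and let $S^{d,n}$ be the space of real symmetric tensors of order $d$ and dimension $n$. A tensor $\mathcal A=(a_{i_1\cdots i_d})$ defines the multilinear form
$$
\mathcal A(\mathbf u_1,\dots,\mathbf u_d)=\langle \mathcal A,\mathbf u_1\circ\cdots\circ\mathbf u_d\rangle .
$$
Put $M_d(\mathbf x)=\mathbf x\circ\cdots\circ\mathbf x$ and $\mathcal A\mathbf x^d=\langle\mathcal A,M_d(\mathbf x)\rangle$. The tensor is *copositive on a cone* $K$ if $\mathcal A\mathbf x^d\ge0$ on $K$, and *strictly* so if equality holds only at $\mathbf 0$. When no cone is named, $K=\mathbb R^n_+$.

A multi-index $\alpha\in\mathbb Z^r_+$ with $|\alpha|=d$ is identified with the nondecreasing list in which $i$ occurs $\alpha_i$ times. We write $a_\alpha$ for the corresponding entry. Given vectors $\mathbf u_1,\dots,\mathbf u_r$, we write $\mathcal A[\mathbf u^\alpha]$ for the value of the multilinear form in which $\mathbf u_i$ occurs $\alpha_i$ times. The *dominance order* is
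$$
\alpha\succeq\beta\iff \alpha_1+\dots+\alpha_i\ge\beta_1+\dots+\beta_i\quad\text{for all } i\in[r].
$$
Equivalently, the list of $\alpha$ is componentwise at most the list of $\beta$. We write $\alpha\succ\beta$ if also $\alpha\ne\beta$.

A cone is *simplicial* if it has linearly independent generators. A *simplicial partition* of a pointed polyhedral cone $K$ is a finite family of simplicial cones of dimension $\dim K$, with disjoint relative interiors, whose union is $K$. Its *size* is the number of cones. It is *rational* if all generators can be chosen rational.

**Definition 1.** A polyhedral cone $P$ is *certified* for $\mathcal A$ if $\mathcal A(\mathbf u_1,\dots,\mathbf u_d)\ge0$ for all $\mathbf u_1,\dots,\mathbf u_d\in P$. A *simplicial certificate* of $\mathcal A$ on $K$ is a simplicial partition of $K$ into certified cones.

By multilinearity it suffices to test generators. Thus a simplicial cone is certified exactly when $\mathcal A$ is entrywise nonnegative in the coordinates given by its generators. These entries are the Bernstein coefficients of $\mathcal A\mathbf x^d$ on the simplex spanned by the generators. Subcones of certified cones are certified.

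**Lemma 1.** *Let $K\subseteq\mathbb R^n$ be a simplicial cone.*

*(1) If $K$ is covered by $q$ certified cones, each defined by at most $h$ linear inequalities, then there is a simplicial certificate on $K$ whose size is bounded in terms of $n,q,h$.*

*(2) Finitely many simplicial partitions of $K$ have a common simplicial refinement.*

*In both cases, rational data give a rational partition.*

**Proof.** Cut $K$ by all hyperplanes that define the given cones. Each resulting cell lies in every given cone that meets its relative interior. Choose a point in the relative interior of each nonzero face of this cell complex, rational if the data are rational. The points belonging to a maximal chain of faces generate a simplicial cone. These cones form the barycentric subdivision of the complex, which has the required properties. ∎

### 2.2 Simplicial partitions and lifted models of POPs

The basis of the simplicial partition method is the following theorem, proved in [8] for matrices and in [11] for tensors.

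**Theorem 1** [8, 11]. *A tensor with a simplicial certificate is copositive. If a tensor is strictly copositive, then every simplicial partition of the standard simplex with sufficiently small diameter yields a certificate.*

For forms with zeros, Castle *et al.* [10] characterized when Pólya's multiplier succeeds, which is a different certificate. Closer to our work, Xu and Yao [26] used the dominance order on monomials to obtain a necessary condition for termination of successive difference substitution, a particular subdivision scheme. The necessity part of Theorem 5 extends their idea to arbitrary partitions. Nie *et al.* [20] detect copositivity of any tensor by finitely many semidefinite relaxations that use optimality conditions; their result does not give simplicial certificates.

Now consider the POP
$$
f^*=\inf\{f(\mathbf x):\mathbf x\in F\},\qquad F=\{\mathbf x\in\mathbb R^n: B\mathbf x\le\mathbf b,\ \mathbf x\ge\mathbf 0\}\neq\emptyset, \tag{1}
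$$
where $B\in\mathbb R^{m\times n}$ and $\deg f\le d$. Let $\mathcal A_f\in S^{d,n+1}$, with indices $0,\dots,n$, satisfy $f(\mathbf x)=\langle\mathcal A_f,M_d(1,\mathbf x)\rangle$. With $REC_F$ the recession cone of $F$, put
$$
C_F=\operatorname{conv}\{M_d(1,\mathbf x):\mathbf x\in F\},\qquad R_F=\operatorname{conv}\{M_d(0,\mathbf y):\mathbf y\in REC_F\}.
$$

**Theorem 2** [13]. *If the infimum in (1) is attained, then it equals*
$$
\min\{\langle\mathcal A_f,\mathcal X\rangle:\mathcal X\in C_F+R_F\}. \tag{2}
$$

The tensor of $f-f^*$ is copositive on the closed cone over $\{1\}\times F$, but not strictly. Theorem 1 therefore cannot show that a simplicial relaxation of (2) is exact. We need a theorem that covers the boundary of the copositive cone.

## 3 Simplicial certificates of copositive tensors

In this section, we first construct certificates for order three. We then bound their size by an independent argument, and finally treat arbitrary order.

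### 3.1 An explicit construction for order three

We begin with matrices. The following lemma is elementary and may be known.

**Lemma 2.** *If a symmetric bilinear form $Q$ is copositive on a simplicial cone $K$ of dimension $r$, then it has a certificate on $K$ of size at most $r!$. The certificate can be chosen rational if $Q$ and $K$ are rational.*

**Proof.** We use induction on $r$; the case $r\le 1$ is trivial. Let $\mathbf u$ minimize $Q(\mathbf x,\mathbf x)$ over the convex hull $\Delta$ of the generators. For rational data, $\mathbf u$ can be chosen rational [24]. The first order optimality condition gives
$$
Q(\mathbf u,\mathbf w)\ge Q(\mathbf u,\mathbf u)\ge0\qquad\text{for all }\mathbf w\in\Delta .
$$
Take a certificate on each facet of $K$ that does not contain $\mathbf u$, and add the generator $\mathbf u$ to each of its cones. The resulting cones are certified and partition $K$. ∎

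This argument does not extend to order three, because optimality of $\mathbf u$ does not control the sign of $\mathcal A(\mathbf u,\mathbf v,\mathbf w)$. We first restrict where negative entries can occur.

**Definition 2.** A tensor $\mathcal A\in S^{3,n}$ is *prepared* if $[n]$ is a disjoint union $Y\cup W$ such that:

(a) $\mathcal A\mathbf x^3>0$ whenever $\mathbf x\ge\mathbf 0$ and $x_j>0$ for some $j\in W$;

(b) if $a_{ijk}<0$ and $i\in Y$, then $j,k\in W$, and at least one of $a_{iij},a_{iik}$ is positive.

**Lemma 3.** *Let $\mathcal A\in S^{3,n}$ be copositive, and let $Z=\{\mathbf x\ge\mathbf 0:\mathcal A\mathbf x^3=0\}$.*

*(1) The set $Z$ is a finite union of polyhedral cones.*

*(2) There is a simplicial partition of $\mathbb R^n_+$ such that $\mathcal A$ is prepared in the coordinates of each cone. It can be chosen rational if $\mathcal A$ is rational and $Z$ is a finite union of rational polyhedral cones.*

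**Proof.** (1) This is essentially the convexity of the set of local minima of a cubic [1]. Let $\mathbf x,\mathbf y\in Z$ have the same support $I$. The polynomial $t\mapsto\mathcal A((1-t)\mathbf x+t\mathbf y)^3$ is nonnegative near $[0,1]$ and vanishes at $0$ and $1$. It has two double roots and degree at most three, so it is zero.

Hence the zeros with support $I$ form a convex set that is closed under positive scaling. The form therefore vanishes on their linear span $L_I$, and $Z=\bigcup_I(L_I\cap\mathbb R^n_+)$.

(2) We subdivide in three steps, each of which preserves rationality.

*Step 1.* Cut $\mathbb R^n_+$ by the hyperplanes defining the cones that make up $Z$, and take a barycentric subdivision as in Lemma 1. The set $Z$ is a union of closed faces of the cell complex. So in each chain of faces, those contained in $Z$ form an initial segment. A nonzero point of the corresponding simplicial cone lies in the relative interior of the largest face whose generator it uses.

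Each cone can thus be written as $\sigma+\tau$, where $\sigma$ is spanned by its generators in $Z$, $\tau$ is spanned by the others, and
$$
Z\cap(\sigma+\tau)=\sigma. \tag{3}
$$
Property (3) persists when $\sigma$ and $\tau$ are subdivided separately. The trilinear form vanishes on the span of $\sigma$. For $\mathbf y\in\sigma$, $\mathbf w\in\tau$ and $t>0$,
$$
0\le\mathcal A(\mathbf y+t\mathbf w)^3=3t\,\mathcal A(\mathbf y,\mathbf y,\mathbf w)+3t^2\mathcal A(\mathbf y,\mathbf w,\mathbf w)+t^3\mathcal A\mathbf w^3 .
$$
Letting $t\to0$, we obtain
$$
\mathcal A(\mathbf y,\mathbf y,\mathbf w)\ge0,\qquad\text{and}\qquad \mathcal A(\mathbf y,\mathbf y,\mathbf w)=0\ \Rightarrow\ \mathcal A(\mathbf y,\mathbf w,\mathbf w)\ge0. \tag{4}
$$

*Step 2.* For each generator $\mathbf w$ of $\tau$, the form $\mathcal A(\cdot,\cdot,\mathbf w)$ is copositive on $\sigma$ by (4). Apply Lemma 2 to these forms, take a common refinement, and let $\sigma$ now denote any of its cones. Then
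$$
\mathcal A(\mathbf y,\mathbf y',\mathbf w)\ge0\qquad\text{for all }\mathbf y,\mathbf y'\in\sigma,\ \mathbf w\in\tau. \tag{5}
$$

*Step 3.* For each generator $\mathbf y$ of $\sigma$, let $\tau_{\mathbf y}=\{\mathbf w\in\tau:\mathcal A(\mathbf y,\mathbf y,\mathbf w)=0\}$. By (4), this is a face of $\tau$ on which $\mathcal A(\mathbf y,\cdot,\cdot)$ is copositive. Apply Lemma 2 on this face, and extend the partition to $\tau$ by adding the remaining generators of $\tau$. Take a common refinement over all $\mathbf y$, and let $\tau$ now denote any of its cones. For every generator $\mathbf y$ of $\sigma$ and all $\mathbf w,\mathbf w'\in\tau$,
$$
\mathcal A(\mathbf y,\mathbf y,\mathbf w)=\mathcal A(\mathbf y,\mathbf y,\mathbf w')=0\ \Rightarrow\ \mathcal A(\mathbf y,\mathbf w,\mathbf w')\ge0. \tag{6}
$$

Let $Y$ and $W$ index the generators of $\sigma$ and $\tau$. Then (3) gives (a). The vanishing of the form on $\sigma$, together with (5) and (6), gives (b). ∎

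**Lemma 4.** *Let $\mathcal A\in S^{3,n}$ be copositive and prepared. Cut $\mathbb R^n_+$ by the hyperplanes $ax_i=bx_j$ with $i\ne j$ and $a,b\in[L]$. If $L$ is large enough, then every full-dimensional cell is certified.*

**Proof.** Suppose not. For infinitely many $L$, there are interior points $\mathbf u,\mathbf v,\mathbf w$ of a common cell, depending on $L$, with $\mathcal A(\mathbf u,\mathbf v,\mathbf w)<0$. By (b), $W\neq\emptyset$.

Pass to a subsequence along which a fixed index $l\in W$ satisfies $u_l=\max_{j\in W}u_j$, and each ratio $u_i/u_l$ has a limit $\rho_i\in[0,\infty]$. The three ratios $u_i/u_l$, $v_i/v_l$, $w_i/w_l$ eventually lie on the same side of any given positive rational number. Hence they have the same limit.

Let $Y'=\{i:\rho_i=\infty\}$, so that $Y'\subseteq Y$. Define $\mathbf p$ by $p_i=0$ for $i\in Y'$ and $p_i=\rho_i$ otherwise. We split the terms $a_{ijk}u_iv_jw_k$ of $\mathcal A(\mathbf u,\mathbf v,\mathbf w)$ into two groups.

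The terms with no index in $Y'$ add up to $u_lv_lw_l(\mathcal A\mathbf p^3+o(1))$. Since $p_l=1$, this is eventually positive by (a).

Consider a negative term with an index in $Y'$. By (b), after renaming the three vectors, it has the form $a_{ijk}u_iv_jw_k$ with $i\in Y'$, $j,k\in W$ and $a_{iij}>0$. Since $w_k/w_i\to0$, its ratio to the positive term $a_{iji}u_iv_jw_i$ tends to zero. That term also belongs to the second group. So the sum of the second group is eventually nonnegative.

It follows that $\mathcal A(\mathbf u,\mathbf v,\mathbf w)>0$ for large $L$ in the subsequence, a contradiction. ∎

Combining these lemmas, we obtain the following result.

**Theorem 3.** *A tensor $\mathcal A\in S^{3,n}$ is copositive if and only if it has a simplicial certificate. A rational copositive tensor of order three has a rational certificate if and only if its zero set in $\mathbb R^n_+$ is a finite union of rational polyhedral cones.*

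**Proof.** Let $\mathcal A$ be copositive. Apply Lemma 3, then Lemma 4 in the coordinates of each cone, and then Lemma 1. This gives a certificate, which is rational under the stated hypothesis.

Conversely, on a certified simplicial cone, $\mathcal A\mathbf x^3$ is a nonnegative combination of monomials in the coordinates. So it is nonnegative, and its zero set is a union of faces of the cone. These faces are rational if the cone is. ∎

**Example 1.** Consider $2x_1^3+x_2^3+4x_3^3-6x_1x_2x_3$, the homogenization of [6, Example 2.1]. In the variables $\mathbf y=(2^{1/3}x_1,x_2,2^{2/3}x_3)$ it becomes $y_1^3+y_2^3+y_3^3-3y_1y_2y_3$. On the cone $y_1\ge y_2\ge y_3\ge0$, write $\mathbf y=(a+b+c,b+c,c)$. The form equals
$$
(a+2b+3c)(a^2+ab+b^2),
$$
so the six orderings of $\mathbf y$ give a certificate. The only zero ray is irrational. By Theorem 3, no subdivision rule with rational vertices, such as midpoint bisection, can certify this tensor.

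### 3.2 A bound depending only on the dimension

The number $L$ in Lemma 4 depends on the entries of $\mathcal A$. To remove all such dependence, we first certify every region in which the coordinate ratios stay away from a short list of critical values.

**Lemma 5.** *Let $\mathcal A\in S^{3,n}$ be copositive and let $\Lambda=27n^3$. There are positive vectors $\mathbf p^1,\dots,\mathbf p^{n^3}$ such that, for all permutations $\pi_1,\dots,\pi_{n^3}$ of $[n]$, the cone*
$$
\Big\{\mathbf x\ge\mathbf 0:\ \frac{x_{\pi_s(l)}}{p^s_{\pi_s(l)}}\ge\Lambda\,\frac{x_{\pi_s(l+1)}}{p^s_{\pi_s(l+1)}}\ \text{ for all } s\in[n^3],\ l\in[n-1]\Big\} \tag{7}
$$
*is certified.*

**Proof.** We assign a vector $\mathbf p$ to each multi-index $\beta$ with $a_\beta<0$, and fill the rest of the list arbitrarily.

Let $I$ be the support of $\beta$. Diagonal entries are nonnegative, so $|I|\in\{2,3\}$. Let $E$ be the set of multi-indices $\alpha$ supported in $I$ with $a_\alpha>0$. There are at most $27$ ordered index triples in $I$. Copositivity on the face indexed by $I$ therefore shows that $E\ne\emptyset$ and
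$$
\psi(\mathbf x):=\max_{\alpha\in E}a_\alpha\mathbf x^{\alpha-\beta}\ge|a_\beta|/27\qquad\text{for all positive }\mathbf x\in\mathbb R^I .
$$
In the variables $\log x_i$, the function $\log\psi$ is a maximum of finitely many affine functions and is bounded below. Hence $\psi$ has a minimizer $\mathbf p$, which we extend by ones outside $I$. Call $\alpha\in E$ *active* if it attains the maximum at $\mathbf p$. Every active $\alpha$ satisfies
$$
|a_\beta|\,\mathbf p^\beta\le27\,a_\alpha\mathbf p^\alpha. \tag{8}
$$

We claim that, for every ordering of $I$, some active $\alpha$ satisfies $\alpha\succ\beta$ with respect to that ordering. There is a weight vector $\omega$ such that
$$
\alpha\not\succeq\beta\ \Longrightarrow\ \omega^\top\alpha<\omega^\top\beta. \tag{9}
$$
If $|I|=2$, take $\omega=(1,0)$. If $|I|=3$, then $\beta=(1,1,1)$, and we take $\omega=(3,1,0)$. In this case $\alpha\not\succeq\beta$ means that $\alpha_1=0$ or $\alpha=(1,0,2)$, so $\omega^\top\alpha\le3<4$.

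If the claim were false, (9) would apply to every active $\alpha$. A small move of $\log\mathbf p$ in the direction $\omega$ would then decrease $\psi$. This proves the claim.

Now let $\mathbf u,\mathbf v,\mathbf w$ lie in the cone (7). Consider a negative term $a_{ijk}u_iv_jw_k$ of $\mathcal A(\mathbf u,\mathbf v,\mathbf w)$, with multi-index $\beta$ and assigned vector $\mathbf p=\mathbf p^s$. Order $I$ according to $\pi_s$, and choose an active $\alpha\succ\beta$.

The indices of $\alpha$ can be arranged as $(i',j',k')$ so that each primed index equals or precedes the unprimed one, and at least one strictly precedes it. By (7) and (8),
$$
|a_\beta|\,u_iv_jw_k\le\frac{|a_\beta|\,\mathbf p^\beta}{\Lambda\,\mathbf p^\alpha}\,u_{i'}v_{j'}w_{k'}\le n^{-3}a_\alpha u_{i'}v_{j'}w_{k'} .
$$
So each negative term has absolute value at most $n^{-3}$ times the sum of the positive terms. There are at most $n^3$ negative terms, and hence $\mathcal A(\mathbf u,\mathbf v,\mathbf w)\ge0$. ∎

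It remains to deal with the points near a critical ratio. We do so in a non-Archimedean field, following Robinson's method [22] for obtaining uniform bounds.

In an ordered field, write $a\ll b$ if $k|a|<|b|$ for all positive integers $k$. The *natural valuation* $\nu$ is characterized by $\nu(a)>\nu(b)\iff a\ll b$. We use three standard facts; see [3, Chapter 3 and Appendix B] for background.

- **(F1)** All real closed fields satisfy the same first order sentences. A first order statement with parameters in a real closed field $H$ keeps its truth value in every real closed extension. If every finite subset of a set of first order conditions over $H$ has a solution in $H$, then the whole set has a solution in some real closed extension.
- **(F2)** For a divisible ordered abelian group $\Gamma$, the *Hahn field* $\mathbb R((\Gamma))$ of series with well-ordered support is real closed, and is a maximal valued field for its natural valuation. Every real closed field embeds in such a field [15]. The choice $\Gamma=0$ gives $\mathbb R$.
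- **(F3)** If $H$ is a maximal valued field and $H'$ is a valued extension, then every finite-dimensional $H$-subspace of $H'$ has a basis $\eta_1,\dots,\eta_r$ with $\nu(\sum_i c_i\eta_i)=\min_i\nu(c_i\eta_i)$ for all $c_i\in H$ [5, 7].

**Lemma 6.** *Let $H$ be a Hahn field as in (F2). Let $\mathcal P$ be a family of polyhedral cones defined over $H$, no finite subfamily of which covers $H^n_+$. Then there are a real closed extension $H'$, an invertible nonnegative matrix $V\in H^{n\times n}$ and a positive vector $\xi\in(H')^n$ such that:*

*(1) $V\xi$ lies in no cone of $\mathcal P$, where the cones are extended to $H'$;*

*(2) for all $i\ne j$ and all positive $c\in H$, either $\xi_i\ll c\,\xi_j$ or $c\,\xi_j\ll\xi_i$.*

**Proof.** Finitely many cones of $\mathcal P$ miss a nonempty relatively open subset of $H^n_+$. This subset contains a positive point outside any finitely many given hyperplanes. By (F1), some real closed extension $H'$ contains a positive vector $\mathbf x$ that lies in no cone of $\mathcal P$ and whose coordinates are linearly independent over $H$.

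Apply (F3) to the $H$-span of these coordinates. After changing signs, we get $\mathbf x=U\eta$ with $U\in H^{n\times n}$ invertible and $\eta$ positive.

The vector $\eta$ has property (2). Otherwise $\nu(\eta_i)=\nu(c\eta_j)$ for some $i\neq j$ and some $c$. Then $\eta_i/(c\eta_j)$ is bounded by an integer, so it is infinitely close to a real number $r$. This gives $\nu(\eta_i-rc\eta_j)>\nu(\eta_i)$, contrary to (F3).

We now change the basis to make the matrix nonnegative. By property (2), each sum $x_a=\sum_jU_{aj}\eta_j$ has one term that is infinitely larger than the others. Call its index $i(a)$. Since $x_a>0$, we have $U_{a,i(a)}>0$. Define a nonnegative matrix $C$ over $H$ by $C_{ii}=0$ and
$$
C_{ij}=\max\{|U_{aj}|/U_{ai}:\ i(a)=i\}\qquad(j\ne i),
$$
where an empty maximum is $0$. Then $C_{ij}\eta_j\ll\eta_i$. Put $\xi=(I_n-C)\eta$. Each $\xi_i/\eta_i$ is infinitely close to $1$, so $\xi$ is positive and has property (2).

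We show that $(I_n-C)\mathbf z\ge\mathbf 0$ implies $\mathbf z\ge\mathbf 0$. Let $\theta=\min_j z_j/\eta_j$ be attained at $i$. Then
$$
0\le((I_n-C)\mathbf z)_i\le\theta\,\xi_i ,
$$
so $\theta\ge0$. Consequently $I_n-C$ is invertible and its inverse is nonnegative.

By the definition of $C$, row $a$ of $U$ equals $U_{ai}\mathbf e_i^\top(I_n-C)+\mathbf g^\top$, where $i=i(a)$ and $\mathbf g\ge\mathbf 0$. Therefore row $a$ of $V=U(I_n-C)^{-1}$ is
$$
U_{ai}\mathbf e_i^\top+\mathbf g^\top(I_n-C)^{-1}\ge\mathbf 0 .
$$
Finally, $V\xi=\mathbf x$, which gives (1). ∎

We can now prove the main theorem.

**Theorem 4.** *For every $n$ there is an integer $N(n)$ such that every copositive tensor in $S^{3,n}$ has a simplicial certificate of size at most $N(n)$.*

**Proof.** Call a cone *short* if it is defined by at most $n^4$ homogeneous linear inequalities. The cones (7) are short. For each $q$, the following is a first order condition on the entries of $\mathcal A$:
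$$
\mathcal A\text{ is copositive, and no } q\text{ short certified cones cover the nonnegative orthant.} \tag{10}
$$
By Lemma 1, it suffices to find $q$ for which no real tensor satisfies (10).

Suppose that there is no such $q$. The conditions become stronger as $q$ grows. By (F1), one tensor $\mathcal A$ over a real closed field satisfies all of them. By (F1) and (F2), we may take this field to be a Hahn field $H$.

Apply Lemma 6 to the family of all short cones over $H$ that are certified for $\mathcal A$. We obtain $V$ and $\xi$. Since $V$ is nonnegative, the tensor
$$
\mathcal B(\mathbf u,\mathbf v,\mathbf w)=\mathcal A(V\mathbf u,V\mathbf v,V\mathbf w)
$$
is copositive over $H$. For fixed $n$, Lemma 5 is a first order sentence, so it holds over $H$. It provides positive vectors $\mathbf p^s\in H^n$ for $\mathcal B$.

Fix $s$. By Lemma 6(2), of any two of the numbers $\xi_i/p_i^s$, one is infinitely larger than the other. Let $\pi_s$ sort them in decreasing order. Then $\xi$ lies in the corresponding cone $P$ of the form (7), which is certified for $\mathcal B$.

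Thus $VP$ is a short cone over $H$, it is certified for $\mathcal A$, and its extension contains $V\xi$. This contradicts Lemma 6(1). ∎

**Remark 1.** The proof gives no explicit formula for $N(n)$. The least valid value is computable, because the assertion for given $n$ and $N$ is a first order sentence over the reals.

This value is at least $\exp((n-1)/4)$. To see this, let $\mathbf e$ be the all-ones vector, let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$, and take $\mathcal A\mathbf x^3=(\mathbf e^\top\mathbf x)\|\Pi\mathbf x\|^2$. Then $\mathcal A(\mathbf e,\mathbf u,\mathbf v)=\frac n3(\Pi\mathbf u)^\top(\Pi\mathbf v)$. The cones of a certificate that contain $\mathbf e$ project to sets of angular diameter at most $\pi/2$, and these sets cover $\mathbf e^\perp$. By the spherical isodiametric inequality, each occupies no more of the unit sphere than a cap of radius $\pi/4$. Such a cap has relative measure at most $\exp(-(n-1)/4)$.

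### 3.3 Tensors of arbitrary order

The essential use of order three in Theorem 4 is the separation property (9). For general order, we have the following criterion.

**Theorem 5.** *A tensor $\mathcal A\in S^{d,n}$ has a simplicial certificate if and only if, for all $r$, all $\mathbf u_1,\dots,\mathbf u_r\in\mathbb R^n_+$ and all $\beta\in\mathbb Z_+^r$ with $|\beta|=d$,*
$$
\mathcal A[\mathbf u^\alpha]=0\ \text{ for all }\alpha\succ\beta\quad\Longrightarrow\quad\mathcal A[\mathbf u^\beta]\ge0. \tag{11}
$$
*It is enough to require (11) for $r\le d$.*

**Proof.** The last assertion follows by deleting the vectors $\mathbf u_i$ with $\beta_i=0$.

For $t>0$, put $\mathbf w_i=\sum_{j\le i}t^{j-1}\mathbf u_j$, and let $h(\alpha)=\sum_i(i-1)\alpha_i$. Multilinearity gives
$$
\mathcal A[\mathbf w^\beta]=\sum_{\alpha\succeq\beta}c_{\alpha\beta}\,t^{h(\alpha)}\mathcal A[\mathbf u^\alpha], \tag{12}
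$$
where the $c_{\alpha\beta}$ are positive integers. Note that $\gamma\succ\alpha$ implies $h(\gamma)<h(\alpha)$.

Suppose that a certificate exists. One of its cones $P$ contains $\mathbf w_r$ for a sequence of values $t\to0$. For every inequality $\ell\ge0$ defining $P$, the first nonzero number among $\ell(\mathbf u_1),\dots,\ell(\mathbf u_r)$, if there is one, is then positive. Hence all $\mathbf w_i$ lie in $P$ for small $t$, and $\mathcal A[\mathbf w^\beta]\ge0$. Under the hypothesis of (11), only the term $\alpha=\beta$ remains in (12). This proves (11).

Conversely, assume (11) and suppose that no certificate exists. By Lemma 1, no finite family of certified cones covers $\mathbb R^n_+$. Apply Lemma 6 with $H=\mathbb R$ to the family of all certified cones. After reordering, $\xi_n\ll\dots\ll\xi_1$. Let $\mathbf u_1,\dots,\mathbf u_n$ be the columns of $V$. For every real $t>0$,
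$$
V\xi=\sum_{i=1}^n\big(t^{1-i}\xi_i-t^{-i}\xi_{i+1}\big)\mathbf w_i,\qquad\xi_{n+1}=0,
$$
and all coefficients are positive. So $V\xi$ lies in the extension of the cone generated by $\mathbf w_1,\dots,\mathbf w_n$.

Fix $\beta$. Among the nonzero terms of (12), if there are any, consider those with the least value of $h(\alpha)$. For such an $\alpha$, we have $\mathcal A[\mathbf u^\gamma]=0$ for all $\gamma\succ\alpha$. Hence $\mathcal A[\mathbf u^\alpha]>0$ by (11), and $\mathcal A[\mathbf w^\beta]\ge0$ for small $t$.

There are finitely many $\beta$, so the cone generated by the $\mathbf w_i$ is certified for small $t$. This contradicts Lemma 6(1). ∎

In particular, the tensors that have a certificate form a semialgebraic set. The existence of a certificate is therefore decidable for rational tensors of every order.

**Corollary 1.** *Let $d\ge4$ and $n\ge3$. Some copositive tensor in $S^{d,n}$ has no simplicial certificate. Moreover, the least size of a certificate is unbounded over the strictly copositive tensors in $S^{d,n}$.*

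**Proof.** Take $\mathcal A\mathbf x^d=x_1^{d-4}(x_1x_3-x_2^2)^2$, with $\mathbf u_i=\mathbf e_i$ for $i\in[3]$ and $\beta=(d-3,2,1)$. Then $\mathcal A[\mathbf u^\beta]<0$. The other nonzero entries have multi-indices $(d-2,0,2)$ and $(d-4,4,0)$, and neither dominates $\beta$. So (11) fails.

Suppose that the forms $\mathcal A\mathbf x^d+\varepsilon(x_1+\dots+x_n)^d$ had certificates of bounded size as $\varepsilon\to0^+$. Normalize all generators to lie in the standard simplex, and pass to a convergent subsequence. The limit cones cover $\mathbb R^n_+$ and are certified for $\mathcal A$. Lemma 1 then gives a certificate of $\mathcal A$, a contradiction. ∎

The existence of a nonnegative polynomial without a certificate is due to Sloth [23]. Theorem 5 shows that a failure of (11) is the only possible obstruction.

## 4 Equivalent linear programs and error bounds for cubic POPs

We return to problem (1) with $d=3$. We assume that $f^*$ is finite, but not that it is attained. Put
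$$
K=\{(x_0,\mathbf x)\in\mathbb R^{n+1}_+:B\mathbf x\le x_0\mathbf b\},\qquad\mathcal G=\mathcal A_f-f^*M_3(1,\mathbf 0).
$$
The slices of $K$ at $x_0=1$ and $x_0=0$ are $F$ and $REC_F$. Since $K$ is the closure of the cone over $\{1\}\times F$, the tensor $\mathcal G$ is copositive on $K$.

### 4.1 Exact simplicial relaxations of the lifted model

Let $\Sigma$ be a simplicial partition of $K$. Let $\mathcal D(\Sigma)$ be the polyhedral cone generated by the symmetrizations of $\mathbf u\circ\mathbf v\circ\mathbf w$, where $\mathbf u,\mathbf v,\mathbf w$ are generators, not necessarily distinct, of a common cone of $\Sigma$. This is the dual of the usual simplicial inner approximation of the copositive cone [9, 14].

By multilinearity, $\mathcal D(\Sigma)$ contains $M_3(\mathbf z)$ for every $\mathbf z\in K$. Hence the linear program
$$
\min\ \langle\mathcal A_f,\mathcal X\rangle\qquad\text{s.t.}\quad\mathcal X_{000}=1,\quad\mathcal X\in\mathcal D(\Sigma) \tag{13}
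$$
is a relaxation of the lifted model (2).

**Theorem 6.** *Suppose that $\deg f\le3$ and $f^*$ is finite. There is a simplicial partition $\Sigma$ of $K$, of size bounded in terms of $m$ and $n$ only, for which the optimal value of (13) equals $f^*$.*

**Proof.** Triangulate $K$ using its extreme rays. The number of cones is bounded in terms of $m$ and $n$. Apply Theorem 4 to $\mathcal G$ in the coordinates of each cone. This gives a certificate $\Sigma$ of $\mathcal G$ on $K$ of the required size.

Every feasible $\mathcal X$ of (13) satisfies
$$
\langle\mathcal A_f,\mathcal X\rangle-f^*=\langle\mathcal G,\mathcal X\rangle\ge0 .
$$
On the other hand, $M_3(1,\mathbf x)$ is feasible with value $f(\mathbf x)$ for every $\mathbf x\in F$. ∎

**Remark 2.** The partition depends on $f$, and we make no claim that it can be found efficiently. The degree bound is sharp. For any order, linear programming duality shows that the analogue of (13) is exact only if $\Sigma$ certifies the tensor of $f-f^*$. By the proof of Corollary 1, no partition is exact for $f=(x_2-x_1^2)^2$ on $\mathbb R^2_+$.

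### 4.2 Sharp error bounds

A certificate expresses $f-f^*$ piecewise as a sum of nonnegative monomials. This controls the growth of $f$ away from the optimal solution set $\mathbb S$. We write $\mathcal N_F(\mathbf x)$ for the normal cone of $F$ at $\mathbf x$.

**Theorem 7.** *Suppose that $\deg f\le3$ and $f^*$ is finite. Then $\mathbb S\ne\emptyset$, and there are $\kappa,\varepsilon_0>0$ such that every $\mathbf x\in F$ with $f(\mathbf x)\le f^*+\varepsilon_0$ satisfies*
$$
\operatorname{dist}(\mathbf x,\mathbb S)\le\kappa\,(f(\mathbf x)-f^*)^{1/3} \tag{14}
$$
*and*
$$
\operatorname{dist}\big(\mathbf 0,\nabla f(\mathbf x)+\mathcal N_F(\mathbf x)\big)\ge\frac1{2\kappa}\,(f(\mathbf x)-f^*)^{2/3}. \tag{15}
$$

**Proof.** Take a certificate of $\mathcal G$ on $K$, and scale each generator to the form $(1,\mathbf v)$ or $(0,\mathbf v)$. Let $R\ge1$ bound all the norms $\|\mathbf v\|$. Let $c>0$ be a lower bound for all nonzero coefficients of the form of $\mathcal G$ in the coordinates of the cones. Put
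$$
\varepsilon_0=\frac{c}{125(n+1)^3},\qquad\kappa=2(n+1)R\,c^{-1/3}.
$$

Let $\mathbf x\in F$ satisfy $\varepsilon:=f(\mathbf x)-f^*\le\varepsilon_0$; such points exist. Choose a cone containing $(1,\mathbf x)$. Let $\lambda_i\ge0$ be the coordinates of this point, and let $J$ index the generators of the form $(1,\mathbf v_i)$. Then
$$
\mathbf x=\sum_i\lambda_i\mathbf v_i,\qquad\sum_{i\in J}\lambda_i=1,\qquad\varepsilon=\sum_{\alpha\in E}c_\alpha\lambda^\alpha,
$$
where $E$ is a set of multi-indices of degree three and each $c_\alpha\ge c$.

Let $\delta=(\varepsilon/c)^{1/3}$ and $I=\{i:\lambda_i\le\delta\}$. Every $\alpha\in E$ involves an index of $I$, since otherwise $c_\alpha\lambda^\alpha>c\delta^3=\varepsilon$. Also,
$$
s:=\sum_{i\in I\cap J}\lambda_i\le(n+1)\delta\le\tfrac15 .
$$
Define $\lambda_i'=(1+\theta_i)\lambda_i$, where
$$
\theta_i=\begin{cases}-1,&i\in I,\\ s/(1-s),&i\in J\setminus I,\\ 0,&\text{otherwise.}\end{cases}
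$$
Then $\lambda'\ge\mathbf 0$ and $\sum_{i\in J}\lambda'_i=1$, so $\mathbf x'=\sum_i\lambda_i'\mathbf v_i$ lies in $F$. All monomials in $E$ vanish at $\lambda'$. Hence $\mathbf x'\in\mathbb S$, and
$$
\|\mathbf x'-\mathbf x\|\le R\Big(\sum_{i\in I}\lambda_i+s\Big)\le2(n+1)R\delta=\kappa\varepsilon^{1/3}.
$$
This proves that $\mathbb S\neq\emptyset$ and gives (14).

Since $\theta_i\le1/4$ for all $i$, every $\alpha\in E$ satisfies $\sum_i\alpha_i\theta_i\le-1+2/4=-1/2$. Differentiating along the segment from $\mathbf x$ to $\mathbf x'$ gives
$$
\nabla f(\mathbf x)^\top(\mathbf x'-\mathbf x)=\sum_{\alpha\in E}c_\alpha\lambda^\alpha\sum_i\alpha_i\theta_i\le-\varepsilon/2 .
$$
Every $\mathbf z\in\mathcal N_F(\mathbf x)$ satisfies $\mathbf z^\top(\mathbf x'-\mathbf x)\le0$. Therefore $\|\nabla f(\mathbf x)+\mathbf z\|\,\kappa\varepsilon^{1/3}\ge\varepsilon/2$. This gives (15) when $\varepsilon>0$, and (15) is trivial when $\varepsilon=0$. ∎

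**Remark 3.** (1) The assertion $\mathbb S\ne\emptyset$ is the theorem of Andronov, Belousov and Shironin [2], of which this is another proof. The new assertions are (14) and (15). Inequality (14) is the cubic counterpart of the quadratic error bounds with exponent $1/2$ in [18, 19]. It holds on a whole sublevel set, which may be unbounded. In particular, the distance from any minimizing sequence to $\mathbb S$ tends to zero.

(2) Intersecting $F$ with a small box gives the same exponents at every local minimizer. By the analysis in [4], a proximal point sequence that converges to a local minimizer of a cubic over $F$ does so at rate $O(1/k)$, with no nondegeneracy assumption.

**Example 2.** The function $f=x^3$ on $[0,1]$ shows that neither exponent in Theorem 7 can be improved. In degree four, no exponent independent of $n$ is possible. Indeed, consider the standard example
$$
f(\mathbf x)=x_1^4+\sum_{i=1}^{n-1}(x_i-x_{i+1}^2)^2,\qquad\mathbf x\in[0,1]^n .
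$$
Here $\mathbb S=\{\mathbf 0\}$. At the point with $x_i=t^{2^{n-i}}$, we have $\|\mathbf x\|\ge t$ and $f(\mathbf x)=t^{2^{n+1}}$. So the error bound exponent is at most $2^{-n-1}$.

## 5 Conclusions

We have determined when simplicial partitions certify copositivity exactly. Up to order three they always do, with a number of cells bounded in terms of the dimension. For higher order they do so precisely under condition (11). For cubic POPs with linear inequality constraints, this yields exact linear relaxations of the lifted model of [13], together with error bounds whose exponents are sharp and independent of the dimension.

Two quantitative questions remain open. The first is the growth of $N(n)$: we know that it is computable and at least exponential, while $n!$ cells suffice for matrices. The second is to find a practical branching rule that achieves a bound independent of the entries. By Example 1, such a rule must sometimes branch at irrational points.
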